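# Nearly Tight Round Complexity of Differentially Private Nash Equilibrium Seeking over Time-Varying Digraphs with Noisy Anonymous Links

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines, up to logarithmic factors, how many rounds differentially private Nash equilibrium seeking needs over worst-case time-varying unbalanced digraphs when every message is noisy. The $N$ players of a strongly monotone, Lipschitz aggregative game with scalar actions are anonymous, do not know their out-degrees, and broadcast one bounded number per round. Each link adds independent Laplace noise of scale $b\ge1$ and does not identify the sender. The digraphs are $D$-strongly connected with in-degree at most $\Delta$, where $2\le\Delta\le N/2$. For a small root-mean-square error $\alpha$, a cumulative privacy budget $\epsilon\le1$, and $N$ exceeding $(\alpha\epsilon)^{-2}$ by logarithmic factors, the optimal number of rounds is
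$$\widetilde\Theta\!\left(\frac{N^2\Delta D^2b^2}{\alpha^2\epsilon^2}\right).$$
The algorithm that attains it uses neither push-sum nor a weakening factor. The lower bound holds for every algorithm in the model. Its network factor $N^2\Delta D^2b^2$ remains necessary, up to logarithms, without a privacy constraint and when players know their indices and out-degrees.

**Index Terms.** Aggregative games, Nash equilibrium seeking, differential privacy, time-varying digraphs, noisy links, lower bounds.

## I. Introduction

In an aggregative game, each player's cost is a function of its own action and of an average over all players. Distributed Nash equilibrium (NE) seeking algorithms estimate this average by exchanging messages over a network [2], and those messages can expose the cost functions.

Differential privacy is a standard remedy. Ye et al. [3] use decaying noise and accept a residual error. The algorithms of [4], [5] keep noise on the messages at all times and damp it with a weakening factor. Persistent noise also arises when the channel itself is noisy, and has been studied as a privacy mechanism in that form [6]. Chen and Ma [1] carry the weakening-factor design to time-varying unbalanced digraphs by means of push-sum. They ask whether noise can be handled without a weakening factor [1, Remark 4], and they examine by simulation how network size and density affect convergence. Their analysis relies on push-sum constants whose general bounds are exponential in the number of players and in the connectivity period [7]. It therefore leaves open how much time persistent noise and a changing topology really cost.

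Related results treat parts of this question. Averaging over noisy links has been studied on fixed graphs [8] and with a noise-resilient push-sum [9]. On time-varying digraphs, knowledge of out-degrees can be avoided when links are noiseless [10], and sharp bounds are known for the particular method Push-Pull [11]. The closest results for arbitrary algorithms come from distributed computing. They concern noisy anonymous communication with uniformly random contacts [12]–[14], and aggregation over fixed digraphs with noiseless links of limited bandwidth [15]. None of these gives the complexity when the topology is both noisy and worst-case time-varying.

This paper finds that complexity in the model of Section II, where messages are bounded, links are independently noisy, and senders are not identified. Put
$$T_0=N^2\Delta D^2b^2 .$$
The contributions are as follows, for large $N$, small $\alpha$, $b\ge1$ and $2\le\Delta\le N/2$.

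First, an algorithm is given that reaches error $\alpha$ with pure cumulative budget $\epsilon\le1$ in $\widetilde O(T_0/(\alpha\epsilon)^2)$ rounds, provided $N$ exceeds $(\alpha\epsilon)^{-2}$ by logarithmic factors. No measure of imbalance enters the bound. Second, every anonymous algorithm without out-degree information is shown to need $\widetilde\Omega(T_0/(\alpha\epsilon)^2)$ rounds in the same regime. Third, the complexity without privacy is shown to be $\widetilde\Theta(T_0\min\{\alpha^{-2},N\})$. Finally, $\widetilde\Omega(T_0)$ rounds are shown to be necessary even with indices, out-degrees and shared randomness.

The main new tool is Lemma 4. It bounds the information that crosses a layered time-varying digraph, however the players cooperate and whatever feedback they use.

## II. Preliminaries and Problem Description

### A. Graph Theory and Communication

The players $1,\dots,N$ communicate in synchronous rounds $l=0,1,\dots$ over digraphs $\mathcal T(l)$ without self-loops. The sequence is fixed in advance and unknown to them. A *block* is a set of rounds $\{sD,\dots,(s+1)D-1\}$, where $s\ge0$ is an integer.

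*Assumption 1.* All in-degrees are at most $\Delta$, and the union of the digraphs in each block is strongly connected. Such a sequence is called *admissible*.

In round $l$, player $j$ chooses $x_j(l)\in[-1,1]$. Along each edge $j\to i$, player $i$ receives
$$x_j(l)+\xi_{ij}(l).\tag{1}$$
The noises are independent with density $\psi(\xi)=e^{-|\xi|/b}/(2b)$, where $b\ge1$. The values received in a round arrive as an unordered multiset.

An *algorithm* is one randomized program that every player runs with independent coins. It may use the problem parameters, the player's own data and everything the player has received. Memory and computation are unrestricted. An *informed algorithm* may also use the player's index, its current out-degree and shared randomness.

*Remark 1.* Model (1) describes noisy channels, or protocols that perturb everything they transmit. The amplitude bound prevents the noise from being scaled away. In [1], the noise is drawn once per sender, its scale may vary with time, and the push-sum weights travel without noise. The upper bounds below also hold, with the same proofs, for noise drawn once per sender. The lower bounds require independent link noise, with no sender labels and no noiseless side channel.

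### B. Problem Description of Games

Player $i$ holds the data $(J_i,\phi_i,U_i)$ and minimizes $J_i(q_i,\sigma(q))$ over $q_i\in U_i$, where $\sigma(q)=\frac1N\sum_i\phi_i(q_i)$. The functions $J_i$ and $\phi_i$ are continuously differentiable. Define
$$g_i(q_i,s)=\partial_{q_i}J_i(q_i,s)+\tfrac1N\phi_i'(q_i)\,\partial_sJ_i(q_i,s),\qquad F(q)=\big(g_i(q_i,\sigma(q))\big)_{i=1}^N .$$
On $\mathbb R^N$ we use $\langle x,y\rangle=\frac1N\sum_ix_iy_i$ and the corresponding root-mean-square norm $\|\cdot\|$. Projection onto a set $U$ is denoted by $P_U$. Fix $0<m\le\frac12$ and $L\ge1$.

*Assumption 2.* Each $U_i\subseteq[-1,1]$ is a nonempty closed interval. Each $\phi_i$ is $L$-Lipschitz with $|\phi_i|\le1$. Each $g_i$ is $L$-Lipschitz in each argument on $U_i\times[-1,1]$. Moreover, $\langle F(q)-F(q'),q-q'\rangle\ge m\|q-q'\|^2$ on $U=\prod_iU_i$.

Such a game has a unique NE $q^*$, and $q^*=P_U[q^*-\mu F(q^*)]$ for all $\mu>0$.

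*Definition 1.* A $T$-round algorithm is *$\alpha$-accurate* if the players' outputs satisfy $\|\hat q-q^*\|\le\alpha$ with probability at least $2/3$, for every admissible sequence and every game satisfying Assumption 2.

### C. Differential Privacy

The eavesdropper's *record* consists of all values (1), labelled by edge and round.

*Definition 2.* Two games satisfying Assumption 2 are *adjacent* if they differ in one player's data. An algorithm is *$\epsilon$-differentially private* if $\mathbb P[\text{record}\in\mathcal O]\le e^\epsilon\,\mathbb P'[\text{record}\in\mathcal O]$ for all adjacent games, admissible sequences and measurable sets $\mathcal O$. The value $\epsilon=\infty$ means that privacy is not required.

Unlike in [1], [4], adjacent costs need not agree near the NE.

The objective is to determine $T^*$, the least number of rounds of an $\alpha$-accurate, $\epsilon$-differentially private algorithm. The letters $c,C$ denote positive constants depending at most on $m$ and $L$. A tilde hides powers of $\ell=\ln(NDb/\alpha)$. Relative entropy $\mathrm{KL}$ and mutual information $I$ are in nats.

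The following result of Hadar, Liu, Polyanskiy and Shayevitz will be used.

*Lemma 1 ([16, inequality (10), Theorems 4 and 5]).* Alice holds $X\in\{\pm1\}^n$ and Bob holds $Y\in\{\pm1\}^n$. Under $P^\rho$, the pairs $(X_d,Y_d)$ are independent, with uniform marginals and $\mathbb E X_dY_d=\rho$. Let $\Pi$ be the transcript of a randomized interactive protocol, including its public randomness. Then
$$\mathrm{KL}(P^\rho_\Pi\,\|\,P^0_\Pi)\le\rho^2I(\Pi;X,Y),$$
where the information is computed under $P^\rho$.

## III. Differentially Private Distributed NE Seeking Algorithm Design

The algorithm is built on a subroutine that computes the OR of one flag per player.

> **Flood** (integer threshold $h$, duration $2hND$ rounds).
>
> Players with a raised flag start *active*. Active players send $1$ and the others send $0$. Each player adds up all values received since the flood began, and becomes active for the rest of the flood once this sum reaches $h$.

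> **Algorithm 1** (parameters $K,n_f,h,\mu$ and $\eta\in(0,1]$).
>
> Player $i$ takes $q_i(0)$ to be the left endpoint of $U_i$. For $r=0,\dots,K-1$:
>
> **Step 1.** It draws $\beta_i\in\{0,1\}$ with mean $\big(1+\eta\phi_i(q_i(r))\big)/2$.
>
> **Step 2.** It takes part in $n_f$ floods. In each, it raises its flag independently with probability $\beta_i(1-e^{-1/N})$.
>
> **Step 3.** Let $\pi_i$ be the fraction of these floods in which it ended inactive, projected onto $[1/e,1]$. It sets
> $$y_i=P_{[-1,1]}\Big[\frac{-2\ln\pi_i-1}{\eta}\Big],\qquad q_i(r+1)=P_{U_i}\big[q_i(r)-\mu g_i(q_i(r),y_i)\big].$$
>
> The output is $q_i(K)$.

*Remark 2.* Step 1 is randomized response [17]. Step 2 is a one-bit form of the exponential-minimum estimator of [18]. In a flood, a player sends nothing but $0$ until its evidence exceeds the accumulated noise, and then sends at full amplitude. Hence noise does not propagate and the signal does not decay along a path.

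## IV. Convergence Analysis of the Algorithm

*Lemma 2.* Let Assumption 1 hold, let $\delta_0\in(0,1)$, and take $h=\lceil16b^2\Delta ND\ln(2N/\delta_0)\rceil$. Consider a flood that starts at the beginning of a block. With probability at least $1-\delta_0$, all players end active if some flag was raised, and all end inactive otherwise. The flood lasts at most $CT_0\ln(2N/\delta_0)$ rounds.

*Proof:* The sum kept by a player contains at most $2hND\Delta$ independent noises. Put $\lambda=1/(8b^2\Delta ND)$. Then $\mathbb Ee^{\lambda\xi}=(1-\lambda^2b^2)^{-1}\le e^{2\lambda^2b^2}$. By Doob's inequality, the probability that the noise part of the sum ever reaches $h$ in absolute value is at most
$$2\exp(-\lambda h+4\lambda^2b^2hND\Delta)=2e^{-\lambda h/2}\le\delta_0/N .$$
Suppose this happens to no player. If no flag is raised, nobody becomes active.

If a flag is raised, consider a block that begins with some inactive player. It contains an edge from a player active at its beginning to a player $i$ inactive at its beginning. Charge the block to $i$. The noiseless part of the sum of $i$ never decreases, and it grows by at least one in this block. After $2h$ charges the sum exceeds $h$, so $i$ is active. Thus at most $2h(N-1)$ of the $2hN$ blocks begin with an inactive player. ∎

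*Theorem 1.* Let Assumptions 1 and 2 hold, and let $\alpha,\delta\in(0,1)$. Choose
$$\mu=\frac m{4L^4},\qquad K=\Big\lceil\frac2{\mu m}\ln\frac4\alpha\Big\rceil,\qquad n_f=\Big\lceil\frac{576L^2\ln(8K/\delta)}{m^2\alpha^2\eta^2}\Big\rceil,\tag{2}$$
and take $h$ from Lemma 2 with $\delta_0=\delta/(2Kn_f)$. If $n_f\le N$, then $\|q(K)-q^*\|\le\alpha$ with probability at least $1-\delta$. The number of rounds is at most $CT_0Kn_f\ln(NK/\delta)$.

*Proof:* All floods are correct except with probability $\delta/2$. Fix an iteration, and put $\bar\beta=\frac1N\sum_i\beta_i$ and $\Lambda=\ln(8K/\delta)$. Given the bits, each flood independently has no raised flag with probability $e^{-\bar\beta}$. Let $\pi$ be the fraction of such floods. By Hoeffding's inequality,
$$|\pi-e^{-\bar\beta}|\le\sqrt{\frac\Lambda{2n_f}},\qquad\Big|\bar\beta-\frac{1+\eta\sigma(q(r))}2\Big|\le\sqrt{\frac\Lambda{2N}},$$
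except with probability $4e^{-\Lambda}=\delta/(2K)$. The logarithm is $e$-Lipschitz on $[1/e,1]$. Hence, with probability at least $1-\delta$, all players in all iterations have
$$|y_i-\sigma(q(r))|\le\frac6\eta\sqrt{\frac\Lambda{n_f}}\le\frac{m\alpha}{4L}.\tag{3}$$

The map $F$ is $2L^2$-Lipschitz, so $q\mapsto q-\mu F(q)$ has Lipschitz constant at most $(1-2\mu m+4L^4\mu^2)^{1/2}\le1-\mu m/2$. Since projections are nonexpansive, (3) gives
$$\|q(r+1)-q^*\|\le\Big(1-\frac{\mu m}2\Big)\|q(r)-q^*\|+\frac{\mu m\alpha}4 .$$
Therefore $\|q(K)-q^*\|\le2e^{-K\mu m/2}+\alpha/2\le\alpha$. The round count follows from Lemma 2. ∎

Without privacy, arbitrarily small errors can be reached.

*Corollary 1.* For every $\alpha\in(0,1)$ and $N\ge2$, there is an $\alpha$-accurate algorithm with at most $CT_0N\ln^3(N/\alpha)$ rounds.

*Proof:* Each player draws a label of $\lceil\log_2(3N^2)\rceil$ bits. The labels are distinct with probability at least $5/6$. In each iteration, a player forms a word from its label followed by an encoding of $\phi_i(q_i(r))$ to precision $m\alpha/(4L)$.

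The largest word not yet announced is found with one flood per bit. Candidates raise a flag if their next bit is $1$, and those with bit $0$ withdraw when the OR is $1$. After $N$ such searches everyone knows all the words, so (3) holds. There are at most $CN\ln^2(N/\alpha)$ floods. Apply Lemma 2 with total failure probability $1/6$, and then the last paragraph of the proof of Theorem 1. ∎

## V. Differential Privacy Analysis

*Theorem 2.* With $\eta=\tanh(\epsilon/(2K))$, Algorithm 1 is $\epsilon$-differentially private.

*Proof:* Factor the joint law of all bits, flags and received values in chronological order. Given the bits, the laws of the flags do not involve the game. Given the flags and the values received so far, neither do the messages.

Suppose only the data of player $i$ change. Each action $q_j(r)$ is a function of the data of $j$ and the earlier record, so only the $K$ factors for the bits of player $i$ change. Each lies in $[(1-\eta)/2,(1+\eta)/2]$. The likelihood ratio is thus at most $((1+\eta)/(1-\eta))^K=e^\epsilon$. Summing over bits and flags proves the claim. ∎

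## VI. Lower Bounds on the Number of Rounds

Throughout this section, $N$ exceeds a sufficiently large absolute constant, $2\le\Delta\le N/2$, and $0<\alpha\le1/1500$. Fix an $\alpha$-accurate algorithm with $T\ge1$ rounds.

The hard network has a large group $Z$ of players and two sides. The sides hear $Z$ well but can reply only through layers of relays. Each relay mostly hears $Z$, and cannot tell which of its incoming values comes from the preceding layer.

### A. The Networks and Games

Put $n=\lfloor N/20\rfloor$. Let $k$ be the largest integer with $k16^k\le N/40$, and let $M=16^k$. Then
$$k\le\ln N,\qquad M\ge cN/\ln N,\qquad M\ge100.\tag{4}$$
The players are divided as follows.

- There are $3n$ *data players*, in triples $(d_0,d_A,d_B)$ for $d=1,\dots,n$.
- Each side $S\in\{A,B\}$ has $2n+kM$ *collectors*, joined in a directed ring.
- Each side also has layers of *relays* $W_0=\{u_0\}$ and $W_1,\dots,W_k$, with $|W_j|=M$ for $j\ge1$.
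- The remaining players form a directed ring $Z$. There are $N-7n-4kM-2\ge N/2$ of them, including $\Delta$ *hubs* $z_1,\dots,z_\Delta$.

Besides the rings, the default edges are these.

1. Every data player hears $z_1$. Every relay in $W_1,\dots,W_k$ hears all the hubs.
2. The relay $u_0$ hears one collector of its side.
3. Each relay $u$ in $W_0,\dots,W_{k-1}$ is heard by a collector $o(u)$ of its side. Each relay in $W_k$ is heard by a member of $Z$. All these listeners are distinct.
4. On side $S$, two further collectors are *reserved* for each triple $d$. One hears $d_0$ and the other hears $d_S$. The choice of which hears which is called the *wiring*, and is constant in time.

In every round, independently on each side, a path *opens* with probability
$$p=\min\{1,\ln(200T)/D\}.$$
When it opens, choose $u_j\in W_j$ and $a_j\in\{2,\dots,\Delta\}$ uniformly and independently for $j=1,\dots,k$. For that round, replace
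$$u_{j-1}\to o(u_{j-1}),\quad z_{a_j}\to u_j\qquad\text{by}\qquad u_{j-1}\to u_j,\quad z_{a_j}\to o(u_{j-1}).$$
This changes no in-degree or out-degree, and all in-degrees are at most $\Delta$. After the last block meeting the first $T$ rounds, let paths open in every round.

In the games, $U_i=[-1,1]$ and $\phi_i(q_i)=q_i$. The costs are
$$J_i(q_i,s)=\Big(\frac12+\frac1{4N}\Big)q_i^2-\frac{q_is}2\quad(i\in Z),\qquad J_i(q_i,s)=\frac{(q_i-c_i)^2}2\quad(i\notin Z),$$
with $c_i\in\{0,\pm1\}$, and $c_i=0$ unless stated otherwise. Thus $g_i=q_i-s/2$ on $Z$ and $g_i=q_i-c_i$ elsewhere. By the Cauchy–Schwarz inequality, $F$ is $\frac12$-strongly monotone, so Assumption 2 holds. Write $\Sigma=\sum_{i\notin Z}c_i$.

*Lemma 3.* There is a function $\widehat\Sigma$ of the outputs of $Z$ such that, for every wiring and every choice of the $c_i$, we have $|\widehat\Sigma-\Sigma|\le3N\alpha$ with probability at least $0.66$.

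*Proof:* Suppose a path opens on a side. Then $Z$ reaches the collectors through the data players, the collectors reach $u_0$, and the path leads back to $Z$. Every relay off the path hears $z_1$ and is heard by a collector or by $Z$. So that side, the data players it hears and $Z$ lie in one strong component.

A block is therefore strongly connected once each side has opened a path. This always holds if $p=1$. Otherwise the sequence fails to be admissible with probability at most $2Te^{-pD}=0.01$.

At the NE, $q_i^*=c_i$ outside $Z$ and $q_i^*=\Sigma/(2N-|Z|)$ on $Z$. Let $\widehat\Sigma$ be $2N-|Z|$ times the mean output of $Z$. If $\|\hat q-q^*\|\le\alpha$, its error is at most $\frac32N\sqrt2\,\alpha\le3N\alpha$. This has probability at least $0.99\cdot\frac23$. ∎

### B. Information Crossing the Relay Layers

An *emitter* is a random process that, in each round, outputs a pair of numbers and then reads a noisy copy of the message of $z_1$. A data player together with two noisy outgoing links is an example.

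A *split execution* is defined as follows. Alice and Bob hold inputs $X,Y$ with any joint law on finite sets, and share public randomness independent of the inputs. The data players are replaced by a fixed finite family of emitters.

Before round $0$, Alice connects each reserved collector of side $A$ to the first output of an emitter, and chooses the numbers $c_i$ of her collectors. She may use $X$, her own coins and the public randomness. Bob does the same on side $B$ with $Y$ and the second outputs. The collectors, the relays and $Z$ then run their programs on the random network above. Programs may differ between players and may use the public randomness.

*Lemma 4.* Every $T$-round split execution can be simulated by a two-party protocol that does not depend on the law of $(X,Y)$. Its transcript $\Pi$ determines the outputs of $Z$ and satisfies
$$I(\Pi;X,Y)\le C\,\frac{T\ln^2(200T)\ln^3N}{T_0}.$$

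*Proof:* The parties will publish what a few randomly sampled relays hear. The samples grow geometrically, so that each predicts the input to the next.

*Step 1: the protocol.* On each side, choose independent uniform subsets $V_j\subseteq W_j$ of size $16^j$ for $j=1,\dots,k$. In particular $V_k=W_k$. Add the following to the public randomness:

- these subsets;
- the coins of $Z$, of the sampled relays and of the emitters;
- the noise on all links into $Z$ and into the emitters.

Alice simulates side $A$, drawing its paths and remaining noises privately. In each round she publishes the list $O=(y_{va})$ of values received by her sampled relays $v$. Here $y_{va}$ is the value on the edge from $z_a$, or on the edge that replaced it. Bob does likewise.

The messages of the sampled relays are determined by the transcript. So are the messages and outputs of $Z$ and of the emitters, because $Z$ hears only itself and the two last layers. Each party thus has all it needs for the next round.

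The subsets affect only what is published. Hence the messages of the simulated execution are independent of the subsets.

*Step 2: the law of one published list.* Fix a round and a side. Condition on $\mathcal H$, which consists of the inputs, the public randomness, the whole past execution and the current messages $x_u$. Let $\nu$ be the law of $O$ when no path opens. Its density $\prod_{v,a}\psi(y_{va}-x_{z_a})$ is determined by the earlier transcript. For $x\in[-1,1]$, define
$$G_v(x)=\frac1{\Delta-1}\sum_{a=2}^\Delta\left(\frac{\psi(y_{va}-x)}{\psi(y_{va}-x_{z_a})}-1\right).$$
Under $\nu$ the summands are independent with mean zero, and each ratio lies in $[e^{-2/b},e^{2/b}]$. Write $\|\cdot\|_\nu$ for the $L^2(\nu)$ norm. Since $e^{2/b}-1\le7/b$,
$$\mathbb E_\nu G_v(x)=0,\qquad G_v(x)\ge e^{-2}-1,\qquad\|G_v(x)\|_\nu^2\le\tau:=\frac{100}{\Delta b^2}\le50.\tag{5}$$
The conditional density of $O$ with respect to $\nu$ is
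$$f=1-p+p\,\mathbb E_{u_1,\dots,u_k}\prod_{j:\,u_j\in V_j}\big(1+G_{u_j}(x_{u_{j-1}})\big).$$
For $v\in V_j$, let $\bar G_v$ be the mean of $G_v(x_u)$ over $u\in W_{j-1}$. Expanding the product gives
$$f=1+\frac pM\sum_{j=1}^k\sum_{v\in V_j}\bar G_v+f_2,$$
where, with $E$ ranging over subsets of $\{1,\dots,k\}$,
$$f_2=p\sum_{|E|\ge2}M^{-|E|}\sum_{(v_j)\in\prod_{j\in E}V_j}\mathbb E\Big[\prod_{j\in E}G_{v_j}(x_{u_{j-1}})\,\Big|\,u_j=v_j\ \forall j\in E\Big].$$

Terms belonging to different sets of relays are orthogonal in $L^2(\nu)$. Indeed, integrating the coordinates of a relay that occurs in only one of two terms gives zero. Each conditional expectation above has squared norm at most $\tau^{|E|}$, by (5) and convexity. Put $\zeta=\tau M^{-2}\sum_j16^j\le2\tau/M\le1$. Then
$$\|f_2\|_\nu^2\le p^2\sum_{|E|\ge2}\prod_{j\in E}\frac{\tau16^j}{M^2}\le p^2(e^\zeta-1-\zeta)\le p^2\zeta^2\le\frac{200p^2\tau}{M^2}.\tag{6}$$

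*Step 3: a prediction from the transcript.* For $v\in V_j$ with $j\ge2$, let $\hat G_v$ be the mean of $G_v(x_u)$ over $u\in V_{j-1}$. For $v\in V_1$, let $\hat G_v=0$. Define
$$\hat f=1+\frac pM\sum_{j=1}^k\sum_{v\in V_j}\hat G_v .$$
This function is determined by the earlier transcript and has $\nu$-integral one. Since $\sum_j|V_j|\le\frac{16}{15}M$, (5) gives $\hat f\ge1-\frac{16}{15}(1-e^{-2})>\frac1{13}$. Bounding relative entropy by the $\chi^2$-divergence and using orthogonality, we get
$$\mathrm{KL}(f\nu\,\|\,\hat f\nu)\le13\|f-\hat f\|_\nu^2=\frac{13p^2}{M^2}\sum_{j=1}^k\sum_{v\in V_j}\|\bar G_v-\hat G_v\|_\nu^2+13\|f_2\|_\nu^2 .$$

All relays hear the same hubs, so $\|\bar G_v-\hat G_v\|_\nu$ is the same for all $v\in V_j$. By Step 1, $V_{j-1}$ is a uniform sample even after conditioning on the current messages. The variance bound for a sample mean without replacement therefore gives
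$$\mathbb E\|\bar G_v-\hat G_v\|_\nu^2\le\tau/16^{j-1}$$
for $j\ge2$. For $j=1$ the same bound follows from (5). Each layer thus contributes at most $16\tau$ to the expected double sum. With (6),
$$\mathbb E\,\mathrm{KL}(f\nu\,\|\,\hat f\nu)\le13(16k+200)\,p^2\tau/M^2.\tag{7}$$

*Step 4: summation.* Let $\Pi_<$ be the transcript before $O$. Given $\mathcal H$, the two lists of a round are independent, so the law of $O$ given $(\mathcal H,\Pi_<)$ is $f\nu$. Since $\hat f\nu$ depends only on $\Pi_<$,
$$I(O;X,Y\mid\Pi_<)\le I(O;\mathcal H\mid\Pi_<)\le\mathbb E\,\mathrm{KL}(f\nu\,\|\,\hat f\nu).$$
The public randomness is independent of $(X,Y)$. Sum (7) over the $2T$ lists by the chain rule, and substitute (4) and the values of $p$ and $\tau$. ∎

*Remark 3.* The factor $1/\Delta$ in (5) comes from hiding one value among many anonymous ones, as in privacy amplification by shuffling [19]. The layers serve a different purpose. They prevent a large group from pooling the weak observations of its members.

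### C. Information Needed for Accuracy and Privacy

In Lemmas 5 and 6, the algorithm is $\epsilon$-differentially private and not informed. Put $\theta=\tanh(\epsilon/2)$, with $\theta=1$ if $\epsilon=\infty$. The first lemma adapts the randomized-response representation of Vadhan and Wang [20] to this model.

*Lemma 5.* There are emitters $\mathcal E_+$ and $\mathcal E_-$ with the following property. A data player with $c_i=\pm1$, together with its outgoing links, behaves exactly as $\mathcal E_t$, where the *type* $t=\pm1$ is drawn once with probability $(1+\theta c_it)/2$.

*Proof:* Consider a data player with one incoming and two outgoing links. Let $Q_\pm$ be the causal density of the values on its outgoing links up to a given round, given its earlier inputs, when $c_i=\pm1$. A player cannot observe its out-degree, so a data player with one listener is obtained by discarding an output.

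Take an admissible sequence from Section VI-A and change only the value $c_i$ of one player $d_0$. Because coins are independent, the density of the record is the product of the players' causal densities. All of these are positive everywhere. The likelihood ratio is thus $Q_+/Q_-$, and Definition 2 gives $|Q_+-Q_-|\le\theta(Q_++Q_-)$ almost everywhere. Null sets are immaterial, since all link values have densities. Hence
$$\widetilde Q_t=\frac{Q_++Q_-}2+t\,\frac{Q_+-Q_-}{2\theta}\ge0 .$$
Integrating out the last output gives the corresponding density for the preceding round, because this identity is linear and holds for $Q_\pm$. So $\widetilde Q_t$ defines an emitter $\mathcal E_t$. Finally, $Q_{c_i}=\sum_t\frac12(1+\theta c_it)\widetilde Q_t$. ∎

For $0\le\gamma\le\frac15$, let $\mathcal G_\gamma$ be the following random instance. The wiring is uniform. Independently of it and of one another, the triples receive values $(c_0,c_A,c_B)\in\{\pm1\}^3$ with probabilities
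$$\tfrac18\big(1+\gamma(c_A+c_B-c_0)\big).\tag{8}$$
The sum over a triple has mean $\gamma$ and second moment $3$. Thus $\Sigma$ has mean $\gamma n$ and variance at most $3n$.

The next reduction uses an idea of Kuhn and Oshman [15]: two parties cannot tell which broadcasters they both hear. Here the reduction must also reproduce the random types exactly.

*Lemma 6.* There is one split execution, independent of $\gamma$, with the following property. If $(X,Y)\sim P^\rho$ with $\rho=5\gamma\theta$, then the outputs of $Z$ have the same law as when the algorithm runs on $\mathcal G_\gamma$.

*Proof:* By Lemma 5 and (8), it suffices to produce, independently for each triple, a uniform wiring and three independent emitters whose types have the law
$$\tfrac18\big(1+\tfrac\rho5(t_A+t_B-t_0)\big).\tag{9}$$
The emitter of type $t_0$ must be heard on both sides, and the others on one side each. For triple $d$, the public randomness selects one of three modes.

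*Mode 1, with probability $1/5$.* For a public uniform sign $s$, use $(t_0,t_A,t_B)=(s,sX_d,Y_d)$. The types have law $\frac18(1+\rho\,t_0t_At_B)$.

*Mode 2, with probability $3/5$.* Use a public pattern chosen uniformly among the six patterns other than $\pm(-1,1,1)$.

In these two modes, provide one emitter of each type for each of the roles $0,A,B$. Each party knows the two types it needs and selects those emitters.

*Mode 3, with probability $1/5$.* Provide four emitters indexed by $(t,e)\in\{\pm1\}^2$, where $t$ is the type. Alice selects $(1,X_d)$ and $(-1,X_d)$. Bob selects $(1,-Y_d)$ and $(-1,Y_d)$. Exactly one emitter is selected by both, and $(t_0,t_A,t_B)=X_dY_d\,(-1,1,1)$.

The pattern $\pm(-1,1,1)$ has total probability
$$\frac{1\mp\rho}{40}+\frac{1\pm\rho}{10}=\frac18\Big(1\pm\frac{3\rho}5\Big).$$
Each other pattern has probability $\frac18(1+\frac\rho5t_0t_At_B)$ and satisfies $t_0t_At_B=t_A+t_B-t_0$. This proves (9).

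Each party assigns its two emitters to its two reserved collectors in uniformly random order. The wiring is then uniform and independent of the types. Unselected emitters have no effect on the execution. ∎

*Theorem 3.* Let $N$ be sufficiently large, $2\le\Delta\le N/2$, $b\ge1$ and $0<\alpha\le1/1500$.

(1) For $0<\epsilon\le\infty$, every $\alpha$-accurate, $\epsilon$-differentially private algorithm with $T$ rounds satisfies
$$T\ln^2(200T)\ \ge\ \frac{c\,T_0}{\ln^3N}\cdot\frac{\min\{\alpha^{-2},N\}}{\tanh^2(\epsilon/2)} .$$

(2) Every $\alpha$-accurate informed algorithm, private or not, satisfies $T\ln^2(200T)\ge cT_0/\ln^3N$.

*Proof:* (1) Take $\gamma=\max\{300\alpha,40/\sqrt n\}\le\frac15$. Under both $\mathcal G_0$ and $\mathcal G_\gamma$, Chebyshev's inequality places $\Sigma$ within $\gamma n/4$ of its mean, except with probability $48/(\gamma^2n)\le0.03$. Also $3N\alpha<\gamma n/4$, because $N\le21n$.

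By Lemma 3, comparing $\widehat\Sigma$ with $\gamma n/2$ distinguishes the two instances with error at most $0.37$ under each. Apply Lemma 4 to the split execution of Lemma 6. The laws $P^\rho_\Pi$ and $P^0_\Pi$ are then at total variation distance at least $0.26$. Pinsker's inequality and Lemma 1 give
$$I(\Pi;X,Y)\ge\frac{0.1}{25\gamma^2\theta^2}\ge\frac{c\min\{\alpha^{-2},N\}}{\theta^2}.\tag{10}$$
The upper bound in Lemma 4 completes the proof.

(2) Fix the wiring. All out-degrees are constant, so indices and out-degrees can be built into the players' programs. Shared randomness is made public, and the data players themselves serve as emitters.

Let $X$ be a uniform sign, let $Y$ be constant, and let Alice set $c_i=X$ for all her collectors. Then $\Sigma=(2n+kM)X$ and $|\Sigma|>3N\alpha$. By Lemma 3, the sign of $\widehat\Sigma$ equals $X$ with probability at least $0.66$. Fano's inequality gives $I(\Pi;X)\ge0.05$, and Lemma 4 applies. ∎

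### D. The Optimal Dependence on Size, Density and Privacy

The bounds combine into the main result.

*Theorem 4.* Consider the model of Section II with $N$ sufficiently large, $2\le\Delta\le N/2$, $D\ge1$, $b\ge1$ and $0<\alpha\le1/1500$. Recall that $\ell=\ln(NDb/\alpha)$.

(1) If $0<\epsilon\le1$ and $N\ge C\ln^3(1/\alpha)/(\alpha\epsilon)^2$, then
$$\frac c{\ell^5}\cdot\frac{N^2\Delta D^2b^2}{\alpha^2\epsilon^2}\ \le\ T^*\ \le\ C\ell^5\cdot\frac{N^2\Delta D^2b^2}{\alpha^2\epsilon^2}.$$

(2) If $\epsilon=\infty$, the same bounds hold with $(\alpha\epsilon)^{-2}$ replaced by $\min\{\alpha^{-2},N\}$.

*Proof:* For the upper bound in (1), use Theorems 1 and 2 with $\delta=1/3$. Here $\eta\ge\epsilon/(3K)$ and $K\le C\ln(1/\alpha)$. So (2) gives $n_f\le C\ln^3(1/\alpha)/(\alpha\epsilon)^2\le N$, and the round count follows.

For the upper bound in (2), take $\eta=1$. If $n_f\le N$, then $\alpha^{-2}\le N$ and Theorem 1 applies. Otherwise $N\le C\ell\min\{\alpha^{-2},N\}$ and Corollary 1 applies.

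Both lower bounds are immediate if $T^*\ge NT_0$. Otherwise $\ln(200T^*)\le C\ell$, and they follow from Theorem 3(1), using $\tanh(\epsilon/2)\le\epsilon/2$ in case (1). ∎

*Remark 4.* The condition on $N$ in part (1) is close to necessary. Since $I(\Pi;X,Y)\le2n\ln2$, inequality (10) forces $N\ge c/(\alpha\epsilon)^2$ whenever $\alpha\ge N^{-1/2}$, regardless of $T$. This is the familiar accuracy limit of local privacy [21].

*Remark 5.* In the experiments of [1], density had no visible effect on convergence. With $\Delta$ uniformly random contacts per round and constant noise, spreading a bit takes $\widetilde\Theta(N/\Delta)$ rounds [13], [14], so density helps. In the worst case, Theorem 4 shows that the time instead grows linearly in $\Delta$, up to logarithms. With the other parameters fixed, it is $\widetilde\Theta(N^2)$ for bounded in-degree and $\widetilde\Theta(N^3)$ for $\Delta=\Theta(N)$.

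*Remark 6.* For fixed $\alpha$ and $\epsilon$, Theorem 3(2) shows that Algorithm 1 is optimal up to logarithms even among informed algorithms. These include push-sum schemes, with any weakening factor or momentum, whose transmissions all obey (1). The factor $(\alpha\epsilon)^{-2}$ is proved necessary only for algorithms that are not informed.

## VII. Conclusion

The number of rounds needed for differentially private NE seeking over time-varying digraphs with independently noisy anonymous links has been determined up to logarithmic factors. Under the hypotheses of Theorem 4(1), it is $N^2\Delta D^2b^2/(\alpha\epsilon)^2$. Imbalance therefore carries no unavoidable exponential cost, and the optimum is attained without a weakening factor. It remains open whether out-degree information improves the dependence on $\alpha$ and $\epsilon$, and whether the lower bound persists when noise is drawn once per sender.
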